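# Representing discrete-time zero-sum switching games by optimal switching: how many modes are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a Dynkin game is a difference of two values of an optimal switching problem with signed costs, and the data of that problem do not depend on the probability measure. This paper asks which other zero-sum games have such a representation. We consider discrete-time games on a fixed finite directed graph, with at most one move per date and bounded adapted payoffs on moves and states. One switching problem is required to work under every probability measure. Such a problem always exists, and we study the number of modes it needs in the worst case over payoffs and filtrations. This number is bounded in the horizon $T$ exactly for one-player games and the Dynkin game. It is exponential in $T$ exactly when a move on a cycle can be followed by a move of the other player. In all remaining cases it is at least linear and at most polynomial. For the stopping game with $L$ rights open to both players, it has exact order $T^{L(L-1)/2}$.

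**MSC2020 Classification:** 93E20, 60G40, 91A15, 91A55.

**Key words:** optimal switching, signed switching costs, Dynkin games, switching games, multiple stopping.

## 1 Introduction

A Dynkin game can be solved through a problem with a single decision maker. Its value is the difference of the two values of a two-mode switching problem, whose signed costs are read directly from the payoffs of the game [6, 13]. With this identity as motivation, Martyr [8] established dynamic programming for signed costs and any finite number of modes.

It is natural to ask which games the additional modes can solve. For example, does a stopping game with two exercise rights reduce in the same way to a switching problem with some fixed number of modes? We show that it does not, and we classify the growth of the required number of modes for games on any finite graph.

### 1.1 Literature review

Bismut [2] wrote the value of a Dynkin game as a difference of two coupled Snell envelopes. The link with two-mode switching appears in [6, 7, 13], and [9] uses it to construct saddle points. All these results concern a game which ends at its first move. Games with several moves have been analysed directly. Examples are the multiple stopping games behind swing game options [5], games between a switcher and a stopper [11], and games in which both players switch [4]. To our knowledge, their reduction to optimal switching has not been studied.

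Every continuous piecewise affine function is a difference of two convex ones [10]. Such decompositions can be carried through a recursion, as in the tropical description of neural networks [14]. Subtractions can also be removed by adding a common offset to all variables, a device used in [1] to study value iteration. Our existence proof uses these ideas, with an offset chosen to limit the number of slopes.

Small decompositions of a given function are studied in [3, 12] by comparing kinks across walls. Our lower bound uses a local comparison of the same kind. Those papers count affine pieces, whereas we count modes, and a problem with only two modes can have arbitrarily many pieces as its horizon grows.

### 1.2 Aim and results

Two players move a token on a directed graph with $n$ states. Each edge belongs to one player, and at most one move is made per date. Moves and states carry arbitrary bounded adapted payoffs. We seek a switching problem which satisfies the no-arbitrage condition of [8], and in which the difference of two values equals the value of the game under every probability measure.

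Let $m_T$ be the least number of modes that suffices for all payoffs and filtrations with horizon $T$. Theorem 6.1 gives the following classification.

| Graph of the game | Number of modes |
|---|---|
| One player only, or the Dynkin graph | $m_T=O(1)$ |
| A move on a cycle can be followed by a move of the other player | $m_T=e^{\Theta(T)}$ |
| Every other graph | $T+2\le m_T=O(T^{(n-1)(n-2)/2})$ |

Theorem 6.2 finds the exact order of $m_T$ for all stopping games whose rights are exercised in a prescribed order. It shows that both orders of growth in the last row are attained. Corollary 6.4 shows that, outside the first row, boundedly many modes do not suffice even if the difference is replaced by an arbitrary function of the switching values.

## 2 Optimal switching and switching games

### 2.1 Definitions

#### 2.1.1 Probabilistic setup.

Fix an integer $T\ge1$ and a measurable space $(\Omega,\mathcal F)$ with a filtration $(\mathcal F_t)_{0\le t\le T}$, where $\mathcal F_0$ is trivial. No probability measure is fixed. Once a measure $\mathsf P$ is chosen, $\mathsf E_t$ denotes conditional expectation given $\mathcal F_t$, and identities hold almost surely.

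#### 2.1.2 Optimal switching problems.

A switching problem has a finite set of modes $\mathbb I$, bounded adapted running rewards $\Psi_i$ and switching costs $\gamma_{i,j}$, and bounded $\mathcal F_T$-measurable terminal rewards $\Gamma_i$. The costs may have either sign and satisfy the no-arbitrage condition
$$
\gamma_{i,i}(t)=0,\qquad \gamma_{i,k}(t)<\gamma_{i,j}(t)+\gamma_{j,k}(t)\quad\text{if } i\ne j,\ j\ne k. \tag{2.1}
$$
At each date $t<T$ the controller may switch once, and then collects the running reward of the resulting mode. The terminal reward is collected at $T$. We write $V(t,i)$ for the optimal conditional expected profit from mode $i$ at date $t$.

#### 2.1.3 Switching games.

**Definition 2.1.** A *game graph* $\mathcal G$ consists of a set $\mathbb K$ of $n$ states, an initial state $o$, and a non-empty set of moves $k\xrightarrow{\varepsilon}l$, where $k\ne l$ and $\varepsilon=\pm1$. Moves of sign $+$ belong to Max and moves of sign $-$ belong to Min. Every state is reachable from $o$.

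A *game on* $\mathcal G$ is specified by bounded adapted processes $r_k$, one for each state, and $g_\mu$, one for each move. At a date $t<T$, Max may make one of her moves out of the current state. If she declines, Min may make one of his. Min then pays Max $g_\mu(t)$ if the move $\mu$ was made, and in any case pays $r_l(t)$, where $l$ is the resulting state. At $T$ he pays $r_l(T)$ for the final state $l$. We write $v^k_t$ for the value from state $k$ at date $t$.

The *Dynkin graph* has two states $o,\dagger$ and the two moves $o\xrightarrow{\pm}\dagger$. A graph is *one-player* if all its moves have the same sign.

An *alternation* is a pair of moves $p\xrightarrow{\varepsilon}k\xrightarrow{-\varepsilon}l$, where $l=p$ is allowed. It is *cyclic* if its first move lies on a directed cycle. Paths and cycles may use moves of both signs.

### 2.2 The representation problem

**Definition 2.2.** A switching problem *represents* a game on the same filtered space if it has modes $i_1,i_0$ such that
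$$
v_0^o=V(0,i_1)-V(0,i_0)\qquad\text{under every probability measure }\mathsf P. \tag{2.2}
$$
Let $m_T(\mathcal G)$ be the least $m$ such that every game on $\mathcal G$ with horizon $T$, on any filtered space, has a representation with at most $m$ modes.

**Remark 2.3.** The switching data may depend on the horizon and on the whole observed history. They may not depend on $\mathsf P$, since otherwise the number $v_0^o$ could simply be inserted as a reward.

The classical identity meets this requirement. On the Dynkin graph, with $r_\dagger=0$ and move payoffs $g_+<g_-$, it takes
$$
\Psi_1=r_o,\quad \Gamma_1=r_o(T),\quad \Psi_0=\Gamma_0=0,\quad \gamma_{1,0}=-g_+,\quad \gamma_{0,1}=g_-.
$$

### 2.3 Notation and conventions

The unit vectors of $\mathbb R^{\mathbb K}$ are $e_k$, and $\langle\cdot,\cdot\rangle$ is the usual inner product. We write $r(t)$ and $v_t$ for the vectors $(r_k(t))_k$ and $(v_t^k)_k$. We use $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\mathcal G$.

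## 3 Backward induction

The proofs use the values only through two known recursions.

**Proposition 3.1.** *Under each $\mathsf P$ the following statements hold.*

1. *We have $V(t,i)=Y^i_t$, where*
$$
Y_T^i=\Gamma_i,\qquad Y^i_t=\max_{j\in\mathbb I}\bigl\{-\gamma_{i,j}(t)+\Psi_j(t)+\mathsf E_tY^j_{t+1}\bigr\}. \tag{3.1}
$$
2. *The value of the game satisfies*
$$
v_T=r(T),\qquad v_t=G_t(w_t),\qquad w_t=r(t)+\mathsf E_tv_{t+1}. \tag{3.2}
$$
*Here $G_t$ has components $G_t^k=A_k\vee B_k$, where*
$$
A_k(w)=\max_{\mu:\,k\xrightarrow{+}l}\{g_\mu(t)+w_l\},\qquad B_k(w)=w_k\wedge\min_{\mu:\,k\xrightarrow{-}l}\{g_\mu(t)+w_l\}.
$$

The first statement is the content of Theorems 4.1 and 5.2 of [8]. The second is ordinary backward induction for a game with perfect information.

## 4 Existence of a representation

The modes will be integer vectors $x$, viewed as portfolios containing $x_k$ copies of the game started at $k$. We look for one process $H$ such that the quantities $H_t+\langle x,v_t\rangle$ satisfy a recursion containing only maxima.

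### 4.1 One date

Partition $\mathbb K$ into *blocks*. Each block $C$ must either be a singleton, or be such that all moves starting in $C$ have the same sign. Let $\varepsilon_C=1$ for a singleton, and otherwise let $\varepsilon_C$ be that common sign. For an integer $R\ge1$, put
$$
\Delta_C(R)=\Bigl\{x\in\mathbb Z^C:\ \varepsilon_Cx_k\ge-R\text{ for all }k\in C,\quad \varepsilon_C\sum_{k\in C}x_k\le R\Bigr\}.
$$
All coordinates in this set have absolute value at most $nR$.

**Lemma 4.1.** *Fix $t<T$, a block $C$ and $R\ge1$. There is a function $\phi_C$, determined by the move payoffs at date $t$, such that for every $x\in\Delta_C(R)$ the function*
$$
w\longmapsto\phi_C(w)+\sum_{k\in C}x_kG_t^k(w) \tag{4.1}
$$
*is a maximum of finitely many affine functions $c+\langle z,w\rangle$. Each $c$ is a fixed linear combination of the $g_\mu(t)$. Each $z\in\mathbb Z^{\mathbb K}$ is deterministic and satisfies*
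$$
z|_C\in\Delta_C(R),\qquad \sum_{l\notin C}|z_l|\le4nR,\qquad \sum_{l\in\mathbb K}z_l=\sum_{k\in C}x_k. \tag{4.2}
$$
*Moreover, $z_l=0$ for $l\notin C$ unless some move leads from $C$ to $l$.*

*Proof.* **Case 1: $C=\{k\}$.** Take $\phi_C=R(G_t^k-2B_k+w_k)$. Then (4.1) equals
$$
(R+x_k)(A_k\vee B_k)-2RB_k+Rw_k .
$$
Since $0\le R+x_k\le2R$, this expression is non-increasing in $B_k$. It is therefore the maximum of
$$
(R+x_k)\alpha(w)-2R\beta(w)+Rw_k,
$$
where $\beta$ runs over the affine terms of $B_k$, and $\alpha$ is either $\beta$ or a term of $A_k$.

The slopes have the form $z=(R+x_k)e_l-2Re_{l'}+Re_k$, where $l=k$ is possible only if $l'=k$. Hence $z_k\in\{x_k,-R,R\}$. The other coordinates have total absolute value at most $4R$, and the sum of all coordinates is $x_k$.

**Case 2: $|C|\ge2$.** Write $\varepsilon=\varepsilon_C$ and take $\phi_C=\varepsilon R\sum_{k\in C}(G_t^k-w_k)$. Then (4.1) equals
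$$
\sum_{k\in C}\bigl[(R+\varepsilon x_k)\,\varepsilon G_t^k(w)-\varepsilon Rw_k\bigr].
$$
Each $\varepsilon G_t^k$ is a maximum of affine functions. The coefficients $R+\varepsilon x_k$ are non-negative and sum to at most $(n+1)R$. So the expression is a maximum of affine functions whose slopes satisfy
$$
\varepsilon z=\sum_{k\in C}\bigl[(R+\varepsilon x_k)e_{l(k)}-Re_k\bigr],
$$
where $l(k)$ is $k$ or the endpoint of a move out of $k$. Thus $\varepsilon z_k\ge-R$ on $C$, and $\varepsilon\sum_Cz_k\le\varepsilon\sum_Cx_k\le R$. The remaining assertions follow from the same formula. ∎

### 4.2 The switching problem

For distinct blocks, write $C'\to C$ if some move leads from $C'$ to $C$. Define
$$
R_C(0)=1,\qquad R_C(t+1)=R_C(t)+4n\sum_{C'\to C}R_{C'}(t), \tag{4.3}
$$
and
$$
\mathbb X_t=\Bigl\{x\in\mathbb Z^{\mathbb K}:\ x|_C\in\Delta_C(R_C(t))\text{ for every block }C,\quad\sum_kx_k\in\{0,1\}\Bigr\}.
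$$
These finite sets increase with $t$, and they contain $0$ and every $e_k$.

**Theorem 4.2 (Existence).** *Every game on $\mathcal G$ has a representation with $2|\mathbb X_T|$ modes. In this representation, each $v_t^k$ is a difference of two switching values at date $t$.*

*Proof.* Apply Lemma 4.1 with $R=R_C(t)$, and let $\phi_t$ be the sum of the functions $\phi_C$. A sum of maxima is the maximum of the corresponding sums. By (4.2) and (4.3), for $x\in\mathbb X_t$,
$$
\phi_t(w)+\langle x,G_t(w)\rangle=\max_{z\in\mathcal Z_t(x)}\{c_t(x,z)+\langle z,w\rangle\}.
$$
Here $\mathcal Z_t(x)$ is a non-empty deterministic subset of $\mathbb X_{t+1}$. The coefficient $c_t(x,z)$ is bounded and $\mathcal F_t$-measurable, and it does not depend on $\mathsf P$.

Given $\mathsf P$, put
$$
H_T=0,\qquad H_t=\phi_t(w_t)+\mathsf E_tH_{t+1},\qquad X^x_t=H_t+\langle x,v_t\rangle .
$$
Equation (3.2) gives, for $x\in\mathbb X_t$,
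$$
X_T^x=\langle x,r(T)\rangle,\qquad X_t^x=\max_{z\in\mathcal Z_t(x)}\bigl\{c_t(x,z)+\langle z,r(t)\rangle+\mathsf E_tX^z_{t+1}\bigr\}. \tag{4.4}
$$
Lemma A.1 in the appendix realises (4.4) by a switching problem with $2|\mathbb X_T|$ modes which satisfies (2.1). Finally, $v_t^k=X_t^{e_k}-X_t^0$. ∎

## 5 A lower bound on the number of modes

This section shows that, for a suitable game, every representation contains portfolios like those of Section 4.

### 5.1 An expansion procedure

An *instruction* is a set of moves of one of the following two kinds. Each has associated vectors $u,\nu$.

- A single move $k\xrightarrow{\varepsilon}l$, with $u=\varepsilon e_k$ and $\nu=\varepsilon(e_l-e_k)$.
- A pair of moves $k\xrightarrow{+}l$ and $l\xrightarrow{-}k$, with $u=e_k-e_l$ and $\nu=-u$.

**Definition 5.1.** Start with $S=\{0,e_o\}\subset\mathbb R^{\mathbb K}$. In each round we choose an instruction, and an opponent chooses a real number
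$$
a\le\min_{x\in S}\langle u,x\rangle .
$$
Such an $a$ is called *admissible*. The set $S$ is then replaced by $S\cup\pi(S)$, where
$$
\pi(x)=x+(\langle u,x\rangle-a)\nu. \tag{5.1}
$$
Let $\sigma(T)$ be the largest cardinality that we can guarantee after $T$ rounds.

For a single move $k\xrightarrow{\varepsilon}l$, the map $\pi$ resets $x_k$ to $\varepsilon a$ and transfers the difference to $x_l$. Its linear part sends $e_k$ to $e_l$ and fixes the other unit vectors.

### 5.2 A test game

Let $\mathcal J$ be the set of instructions, and put
$$
\Sigma=\mathbb N\times(\mathcal J\cup\{\emptyset\})\times\{0,1\}^{\mathbb K},\qquad\Omega=\Sigma^T .
$$
The symbol $(\lambda_t,J_t,\xi_t)\in\Sigma$ is revealed at date $t\ge1$, and $J_0$ is fixed in advance. Set $r(t)=0$ for $t<T$, and $r(T)=\xi_T$. For a move $\mu$ of sign $\varepsilon$, set $g_\mu(t)=0$ if $\mu\in J_t$, and $g_\mu(t)=-\varepsilon$ otherwise.

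On the cube $[0,1]^{\mathbb K}$, moves outside $J_t$ never improve their owner's payoff. Hence
$$
G_t(w)=w+\langle\nu,w\rangle^+u \tag{5.2}
$$
there, where $u,\nu$ belong to $J_t$. If $J_t=\emptyset$, then $G_t$ is the identity on the cube. In either case $G_t$ preserves the cube, so the cube contains every $v_t$.

Fix a switching problem on this space. For a node $h\in\Sigma^t$, let $Z(h)\subset\mathbb R^{\mathbb I}\times\mathbb R^{\mathbb K}$ be the set of values taken by $(Y_t,v_t)$ at $h$, as $\mathsf P$ runs over the finitely supported measures on paths through $h$. For $t<T$, write
$$
F_i(y)=\max_j\{y_j+\Psi_j(t)-\gamma_{i,j}(t)\},
$$
with the data evaluated at $h$.

**Lemma 5.2.** *For each node $h$ at a date $t<T$ there is a polytope $Q\subset\mathbb R^{\mathbb I}\times\mathbb R^{\mathbb K}$, with affine hull $W$, such that:*

1. *$(F(y),G_t(v))\in Z(h)$ for every $(y,v)\in Q$;*
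2. *the projection of $Q$ on $\mathbb R^{\mathbb K}$ is $[0,1]^{\mathbb K}$;*
3. *$Z(h')\subseteq W$ for all but finitely many children $h'$ of $h$.*

*Proof.* Consider finite families of points $z_s\in Z(h_s)$, where the $h_s$ are distinct children of $h$. Mixing the corresponding measures realises any convex combination of these points as $\mathsf E_t(Y_{t+1},v_{t+1})$. The convex hull of such a family therefore has property 1.

For each $\xi\in\{0,1\}^{\mathbb K}$, take the Dirac measure on the path which continues $h$ with the constant symbol $(1,\emptyset,\xi)$. It gives $v_{t+1}=\xi$. These points form a family whose convex hull has property 2.

Among the finite extensions of this family, choose one whose affine hull has the largest dimension, and let $Q$ be its convex hull. A point of $Z(h')\setminus W$ at an unused child $h'$ would increase that dimension. This proves property 3. ∎

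Say that a set $Z\subset\mathbb R^{\mathbb I}\times\mathbb R^{\mathbb K}$ *carries* a finite set $S\subset\mathbb R^{\mathbb K}$ if there is a map $i:S\to\mathbb I$ such that
$$
y_{i(x)}-y_{i(x')}-\langle x-x',v\rangle\quad\text{is constant on }Z\text{ for all }x,x'\in S. \tag{5.3}
$$

**Lemma 5.3 (Propagation).** *Let $h$, $Q$ and $W$ be as in Lemma 5.2, and let the instruction at $h$ have vectors $u,\nu$. If $Z(h)$ carries $S$, then $W$ carries $S\cup\pi(S)$ for some admissible $a$.*

*Proof.* On $W$ define
$$
\ell=\langle\nu,v\rangle,\qquad f_{x,j}=y_j+\Psi_j(t)-\gamma_{i(x),j}(t),\qquad f_x=\max_jf_{x,j}.
$$
Property 1, together with (5.2) and (5.3), gives
$$
f_x-f_{x'}=\langle x-x',v\rangle+\langle x-x',u\rangle\ell^++\text{constant}\qquad\text{on }Q. \tag{5.4}
$$

By property 2, $\ell$ takes both signs on $Q$. Thus $W_0=W\cap\{\ell=0\}$ is a hyperplane of $W$ which meets the relative interior of $Q$. Choose a point $q$ in this intersection such that every difference $f_{x,j}-f_{x,j'}$ which vanishes at $q$ vanishes on all of $W_0$. This only requires avoiding finitely many proper affine subspaces of $W_0$.

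Fix $x$. The functions $f_{x,j}$ which are maximal at $q$ agree on $W_0$, so on $W$ they differ by multiples of $\ell$. Taking the smallest and largest multiples gives modes $j^-(x),j^+(x)$ and a number $\kappa_x\ge0$ such that
$$
f_{x,j^+(x)}-f_{x,j^-(x)}=\kappa_x\ell\ \text{ on }W,\qquad f_x=f_{x,j^-(x)}+\kappa_x\ell^+\ \text{ near }q. \tag{5.5}
$$

Substitute (5.5) into (5.4) on the side $\ell<0$. The affine function
$$
y_{j^-(x)}-y_{j^-(x')}-\langle x-x',v\rangle \tag{5.6}
$$
is then constant on a non-empty open subset of $W$, and hence on $W$. Comparing (5.4) and (5.5) on the side $\ell>0$ now gives
$$
\kappa_x-\kappa_{x'}=\langle x-x',u\rangle .
$$
Therefore $\kappa_x=\langle u,x\rangle-a$ for a single number $a$. It is admissible because every $\kappa_x$ is non-negative.

The first identity in (5.5) now says that
$$
y_{j^+(x)}-y_{j^-(x)}-\langle\pi(x)-x,v\rangle
$$
is constant on $W$. Assign the mode $j^-(x)$ to each $x\in S$. For each point of $\pi(S)\setminus S$, choose a preimage $x$ and assign $j^+(x)$. Together with (5.6), this proves the claim. ∎

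**Theorem 5.4 (Lower bound).** *For every game graph, $m_T(\mathcal G)\ge\sigma(T)$.*

*Proof.* Fix a strategy in the expansion procedure which guarantees $\sigma(T)$ points, and let $J_0$ be its first instruction. Take any representation of the test game. By (2.2), the set $Z$ at the root carries $\{0,e_o\}$.

Apply Lemma 5.3 and treat the resulting $a$ as the opponent's reply. Infinitely many children bear the instruction which our strategy prescribes next. Choose one with $Z(h')\subseteq W$. It carries the enlarged set, so the argument can be repeated.

After using the dates $0,\dots,T-1$, we obtain an affine space $W$ which carries at least $\sigma(T)$ points. Its projection on $\mathbb R^{\mathbb K}$ is surjective. If $i(x)=i(x')$ in (5.3), then $\langle x-x',v\rangle$ is constant on $\mathbb R^{\mathbb K}$, so $x=x'$. Distinct points therefore require distinct modes. ∎

**Remark 5.5.** This proof uses only finitely supported measures and the recursion (3.1). It does not use the triangle inequality in (2.1). It therefore applies to several switching problems placed *side by side*, with a constant cost for passing between them which is too large ever to be paid. Such a constant exists because the data are bounded.

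### 5.3 Forcing growth

For $k\ne l$, call a finite subset of a line parallel to $e_k-e_l$ a *$(k,l)$-string*. The order of $k$ and $l$ is immaterial.

**Lemma 5.6.** *The following can be achieved in the expansion procedure, whatever the opponent does.*

1. *From a set containing $\{0,e_o\}$, at most $n-1$ rounds produce two points differing by $e_p$, for any given state $p$. If $p\to k$ is a move, one further round produces a $(p,k)$-string of size $2$.*
2. *If $k\to k'$ is a move and $k'\ne l$, playing it produces a $(k',l)$-string from a $(k,l)$-string, with the same size.*

*For the remaining statements, let $p\xrightarrow{\varepsilon}k\xrightarrow{-\varepsilon}l$ be an alternation with $l\ne p$. Only these two moves are played.*

3. *Suppose that the current set contains a set $U$ on which $x_k$ is constant and $\max x_p-\min x_p=D>0$. Then $2N$ rounds produce the translates*
$$
U+\theta_j\varepsilon(e_k-e_l),\qquad j=0,\dots,N,
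$$
*where $\theta_0=0$ and $\theta_{j+1}-\theta_j\ge D$.*
4. *From a $(p,l)$-string of size $s\ge2$, $2N+1$ rounds produce a $(k,l)$-string of size at least $(N+1)(s-1)+1$.*

*Proof.* For statement 1, play the moves of a simple path from $o$ to $p$. Their linear parts take $e_o$ to $e_p$. The move $p\to k$ then displaces at least one of the two points by a non-zero multiple of $e_k-e_p$. That point and its image form the string. Statement 2 also follows from the linear part of $\pi$.

For statement 3, let $c$ be the value of $\varepsilon x_k$ on $U$, and play the first move. Since $a\le\min_U\varepsilon x_p$, some image point has $\varepsilon x_k\ge c+D$. Now play the second move, for which $u=-\varepsilon e_k$ and $\nu=\varepsilon(e_k-e_l)$. The opponent must choose $a'\le-c-D$. By (5.1), $U$ is translated by $(-c-a')\nu$, and $-c-a'\ge D$. Repeat with this translate in place of $U$.

For statement 4, apply statement 3 to the string. The values of $x_l$ on the $N+1$ translates lie in intervals of length $D$ with disjoint interiors. So $x_l$ takes at least $(N+1)(s-1)+1$ values. Play $p\to k$ once more. This preserves $x_l$, and it sends both directions $e_p-e_l$ and $e_k-e_l$ to $e_k-e_l$. The image of the union of the translates is the required string. ∎

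## 6 The classification theorem

### 6.1 General graphs

**Theorem 6.1 (Classification).** *Let $\mathcal G$ be a game graph with $n$ states.*

1. *If $\mathcal G$ is one-player or is the Dynkin graph, then $m_T(\mathcal G)=O(1)$.*
2. *If $\mathcal G$ has a cyclic alternation, then $m_T(\mathcal G)=e^{\Theta(T)}$.*
3. *In every other case, $T+2\le m_T(\mathcal G)=O(T^{(n-1)(n-2)/2})$.*

*Proof.* **Upper bounds.** We apply Theorem 4.2. For a one-player graph, use $\mathbb K$ as the only block. Then $\mathbb X_T$ does not depend on $T$. For an arbitrary graph, singleton blocks give $R_C(T)\le(1+4n^2)^T$, so $m_T\le e^{O(T)}$.

Suppose that there is no cyclic alternation, and consider a strongly connected component with at least two states. Choose a move inside it. If a move of the opposite sign started in the component, we could join the two moves by a path inside the component. The first change of sign would then be a cyclic alternation. Hence the components can be used as blocks.

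Number them $C_0,C_1,\dots$ so that no move leads to an earlier block. Induction in (4.3) gives $R_{C_b}(T)=O(T^b)$. List the states as $1,\dots,n$ in the same order, and let $b(k)$ be the block index of $k$. Given $x_1,\dots,x_{n-1}$, the condition $\sum_kx_k\in\{0,1\}$ leaves at most two choices for $x_n$. Consequently
$$
m_T(\mathcal G)=O\bigl(T^{\,b(1)+\dots+b(n-1)}\bigr). \tag{6.1}
$$
Since $b(k)\le k-1$, this proves the upper bound in case 3. With $n=2$ it also covers the Dynkin graph.

**Exponential lower bound.** By Theorem 5.4 it is enough to bound $\sigma(T)$. Let $p\to k\to l$ be a cyclic alternation.

If $l=p$, its two moves form an instruction with $\nu=-u$ and $\langle u,u\rangle=2$. Therefore
$$
\langle u,\pi(x)\rangle=2a-\langle u,x\rangle .
$$
As $a$ is admissible, one round increases the number of values of $\langle u,\cdot\rangle$ on $S$ from $s$ to at least $2s-1$. Lemma 5.6(1) provides a start with $s\ge2$.

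If $l\ne p$, Lemma 5.6(1) and (2) give a $(p,l)$-string of size $2$. From a $(p,l)$-string of size $s$, Lemma 5.6(4) gives a $(k,l)$-string of size at least $2s-1$ in three rounds. Choose a simple path from $k$ to $p$, and use Lemma 5.6(2) as follows.

- If the path avoids $l$, move the index $k$ along it to $p$.
- If the path passes through $l$, first move the index $l$ along its final part to $p$. Then move $k$ along its initial part to $l$.

In both cases we again have a $(p,l)$-string. Thus $s-1$ at least doubles every $n+2$ rounds, which proves case 2.

**Linear lower bound.** Call a finite set $S\supseteq\{0,e_o\}$ *stable* if every instruction has an admissible $a$ with $\pi(S)\subseteq S$. We show that a stable set can exist only in case 1.

From a stable set, the opponent can prevent all growth. An alternation with $l=p$ forces growth by the argument above. An alternation with $l\ne p$ forces growth by Lemma 5.6(1) and (3). So there is no alternation, and the moves of any path have a single sign.

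Suppose that both players have moves. Since all states are reachable, there are moves $o\xrightarrow{+}k$ and $o\xrightarrow{-}l$. Take any such pair, and let $\pi_+$ and $\pi_-$ be corresponding maps which preserve $S$. Put $\alpha=\min_Sx_o$ and $\beta=\max_Sx_o$, so that $\beta-\alpha\ge1$.

Admissibility and invariance of $S$ force $\pi_+$ to reset $x_o$ to $\alpha$, and $\pi_-$ to reset it to $\beta$. Thus $\pi_+\circ\pi_-$ maps the non-empty finite set $\{x\in S:x_o=\alpha\}$ into itself. On that set it is translation by $(\beta-\alpha)(e_k-e_l)$, so $k=l$.

All moves out of $o$ therefore lead to one state. Any move out of that state would create an alternation. Hence $\mathcal G$ is the Dynkin graph.

Outside case 1 there is consequently no stable set, and we can force a new point in every round. This gives $\sigma(T)\ge T+2$. ∎

Case 2 contains the games in which each player switches freely among at least two modes. It also contains the game in which Max switches between two modes and Min can only stop.

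### 6.2 Multiple stopping games

Consider $L$ rights which are exercised in a prescribed order. The states are $1,\dots,L+1$, with $o=1$. Right $k$ has a non-empty set of owners $O_k\subseteq\{+,-\}$, and the moves are $k\xrightarrow{\varepsilon}k+1$ for $\varepsilon\in O_k$.

Call $k\in\{2,\dots,L\}$ a *changeover* unless $O_{k-1}$ and $O_k$ are the same singleton. Let $b(k)$ be the number of changeovers not exceeding $k$.

**Theorem 6.2.** *For this graph, $m_T=\Theta(T^\delta)$, where $\delta=b(1)+\dots+b(L)$. In particular, if every right is open to both players, then*
$$
m_T=\Theta\bigl(T^{L(L-1)/2}\bigr).
$$

*Proof.* Start a new block at each changeover and at $L+1$. This is a valid partition, and a state $k\le L$ has block index $b(k)$. The count leading to (6.1) gives the upper bound.

If there is no changeover, the lower bound is trivial. Otherwise let $p+1$ be the first changeover, and fix $N\ge1$. By Lemma 5.6(1), we can produce a set $x+\{0,e_p\}$.

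We claim the following for $p+1\le k\le L$. Suppose that the current set contains
$$
x+\{0,e_p\}+E,
$$
where $E$ is a non-empty finite set of vectors whose first $k$ coordinates vanish. Then $O(N)$ rounds produce
$$
x'+\{0,e_p\}+E+\Lambda_k,\qquad \Lambda_k\subset\mathbb R(e_k-e_{k+1}),\quad|\Lambda_k|>N^{b(k)}, \tag{6.2}
$$
for some $x'$.

First apply Lemma 5.6(3) to the whole given set, using an alternation $p\to p+1\to p+2$. This produces $U+\{0,e_p\}+E$, where $U$ is a $(p+1,p+2)$-string of size $N+1$.

Next work on $U$. For $j=p+2,\dots,k$, pass from a $(j-1,j)$-string to a $(j-1,j+1)$-string by Lemma 5.6(2). Then pass to a $(j,j+1)$-string, using Lemma 5.6(4) if $j$ is a changeover and Lemma 5.6(2) otherwise. The final string has more than $N^{b(k)}$ points.

Every move used on $U$ starts in $\{p+1,\dots,k\}$. Its vector $u$ is therefore orthogonal to $\{0,e_p\}+E$. So the opponent's replies are admissible for the sets built from $U$, and each map $\pi$ commutes with translation by the elements of $\{0,e_p\}+E$. The construction thus takes place simultaneously in all these translates. This proves (6.2).

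Apply the claim for $k=L,L-1,\dots,p+1$, starting with $E=\{0\}$ and continuing with $E=\Lambda_L+\dots+\Lambda_{k+1}$. The directions $e_k-e_{k+1}$ are linearly independent. After $O(N)$ rounds we therefore have at least $\prod_k|\Lambda_k|\ge N^\delta$ points. Take $N$ proportional to $T$ and use Theorem 5.4. ∎

**Remark 6.3.** In the swing games of [5], the payoffs satisfy $0\le g_+\le g_-$ and unused rights are exercised at maturity. On general filtered spaces, the lower bound of order $T^{L(L-1)/2}$ persists under these restrictions.

To see this, write $\xi=\xi_T$ in the test game. Add $1$ to every move payoff, and replace the terminal reward by a payment $1+\xi^k-\xi^{k+1}\ge0$ for each unused right $k$. The payoff of every play changes by $L-\xi^{L+1}$. Given a representation of this swing game, place two copies side by side and subtract $L-\xi^{L+1}$ from the terminal rewards of the first. This yields (2.2) for the test game with twice as many modes, and Remark 5.5 applies.

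### 6.3 Other functions of the switching values

**Corollary 6.4.** *Let $\mathcal G$ be neither one-player nor the Dynkin graph, and let $T\ge2$. There is a game on $\mathcal G$ with horizon $T$ which has the following property. Suppose that finitely many switching problems on its filtered space, with $m$ modes in total, satisfy*
$$
v_0^o=\Phi\bigl(V(0,1),\dots,V(0,m)\bigr)\qquad\text{under every }\mathsf P,
$$
*for some fixed function $\Phi:\mathbb R^m\to\mathbb R$. Then $2m^m\ge T+1$.*

*Proof.* Use the test game with $J_0=\emptyset$, and place the problems side by side. Let $Q$ and $W$ be given by Lemma 5.2 at the root. On $Q$ we have $v_o=\Phi(F(y))$. So $v_o$ vanishes on every direction of $W$ whose $y$-component is zero. It follows that
$$
v_o=c_0+\sum_{i=1}^mc_iy_i\qquad\text{on }W
$$
for some constants $c_i$.

For non-negative weights $d_i$, consider the processes $\sum_id_iY^{j_i}$, indexed by $(j_1,\dots,j_m)\in\mathbb I^m$. They solve a recursion of the form (3.1), whose data are the corresponding weighted sums. Place the two systems with $d_i=c_i^+$ and $d_i=c_i^-$ side by side. The combined system has $2m^m$ modes, and its sets $Z(h)$ carry $\{0,e_o\}$ at all but finitely many children $h$ of the root.

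Start the proof of Theorem 5.4 at such a child bearing the required first instruction. By Remark 5.5 and the linear lower bound in the proof of Theorem 6.1,
$$
2m^m\ge\sigma(T-1)\ge T+1 .\qquad∎
$$

## 7 Conclusion

Every game considered here can be reduced to an optimal switching problem with signed costs, by a construction which does not involve the probability measure. Among graphs on which both players can move, only the Dynkin graph permits this, for all payoffs and filtrations, with a number of modes independent of the horizon. For the other graphs, cyclic alternation separates exponential from polynomial growth. We found the exact polynomial degree for rights exercised in a prescribed order. We have not determined the degree for a general graph in the polynomial class, or the base in the exponential class.

## Appendix A Supplementary proofs

**Lemma A.1.** *There is a switching problem with modes $\mathbb X_T\times\{0,1\}$, satisfying (2.1), such that under every $\mathsf P$ the solution of (4.4) satisfies*
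$$
X_t^x=V\bigl(t,(x,\,t\bmod2)\bigr),\qquad x\in\mathbb X_t .
$$

*Proof.* Choose $\rho\ge1$ such that all the quantities $|c_t(x,z)|$ and $|\langle z,r(t)\rangle|$, with $z\in\mathbb X_T$, are at most $\rho/2$. Put $K=(T+1)\rho$ and $M=3K$. Equation (4.4) gives $|X^x_t|\le K$ for $x\in\mathbb X_t$.

At date $t$, call the layer $\mathbb X_T\times\{t\bmod2\}$ *old* and the other layer *new*. Give a mode with label $z$ the terminal reward $\langle z,r(T)\rangle$. Give it the running reward $\langle z,r(t)\rangle$ when it is new, and $-M$ when it is old. Set $\gamma_{i,i}=0$, and define the costs between distinct modes as follows.

| Switch | Cost |
|---|---|
| Old $x\in\mathbb X_t$ to new $z\in\mathcal Z_t(x)$ | $-c_t(x,z)$ |
| Any other switch from old to new | $M$ |
| Within a layer | $3M$ |
| From new to old | $5M$ |

To check (2.1), compare a direct switch with two successive switches having the same endpoints.

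- If the endpoints lie in the same layer, the direct cost is at most $3M$ and the two switches cost at least $4M$.
- From old to new, the direct cost is at most $M$ and the two switches cost at least $2M$.
- From new to old, the direct cost is $5M$ and the two switches cost $8M$.

Every one-date gain and every terminal reward is at most $\rho$, so all switching values are at most $K$. The asserted identity holds at $T$. Suppose that it holds at $t+1$, and apply (3.1) to the old mode with label $x\in\mathbb X_t$. The choices in the first row of the table have maximum $X_t^x\ge-K$, by (4.4). Every other choice, including staying, is worth at most $-M+\rho+K\le-K$. The identity therefore holds at $t$. ∎
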